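# Multiple-Instance Learning from Unlabeled Bags Alone: Nearly Minimax Rates for Realizable, Conditionally Independent Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weakly supervised *multiple-instance learning* (MIL) replaces bag labels by cheaper annotations, such as the similarity of two bags. We determine how much can be learned with no annotation, and how much an annotation adds. We assume that instances are independent given their hidden labels, and that these labels are realized in a class of VC dimension $d$. Error is measured up to exchanging the two class names. For any law of the hidden labels whose class frequencies concentrate, we show that learning from $N$ instances is governed by the loss in log-likelihood caused by shuffling a few labels. A loss of order $d\log N$ suffices when the law is known, and a loss of $\Omega(d)-O(\log N)$ is necessary. For i.i.d. bags of a fixed size, after a polynomial burn-in, the minimax error is $d/(N\Delta)$ up to a logarithmic factor. Here $\Delta$ is the squared Hellinger distance between the label contexts of positive and negative instances. This rate is attained without knowing the law, by a learner that need not be computationally efficient. Thus unlabeled bags suffice unless the labels within a bag are i.i.d., and in several standard MIL models they nearly match fully labeled instances.

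**Index Terms**—Multiple-Instance Learning, Unlabeled Bags, Pairwise Similarity, Minimax Rates

## 1 Introduction

Weakly supervised learning asks how little annotation is enough to train a classifier. Known answers include similar pairs together with unlabeled points [2], and two unlabeled samples with different, known class priors [3].

In *multiple-instance learning* (MIL) [4], instances arrive in bags, and a bag is positive when it contains a positive instance. Sample complexity bounds are available for labeled bags [5], [6] and for other observed functions of the hidden labels [7]. Later methods need only positive and unlabeled bags [8]. Feng et al. [1] went further and used only unlabeled bags and pairs of bags marked as similar or dissimilar. They asked whether similarity can replace labels, and whether unlabeled bags help. They supported both claims by risk estimators, an upper bound and experiments.

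The instance-level model of [1] suggests a stronger possibility. In that model, positive instances tend to share bags with other positive instances, so the grouping carries information before anyone annotates it. This raises two questions. When are unlabeled bags *alone* enough, and at what rate? How much does a similarity label, or even a bag label, add?

The idea that dependence can replace labels is old. Two conditionally independent views can reduce the number of labels to one [9], [10]. Mixtures are identifiable and consistently estimable from grouped observations [11], [12]. Minimax bounds are known for two-state hidden Markov models near the i.i.d. case [13]. Classifiers have also been trained by making their predictions mutually informative [14], [15], or by matching a known law of label sequences [16]. To our knowledge, no earlier work gives nearly matching upper and lower bounds for general label laws and every VC class.

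We give such bounds for realizable labels and conditionally independent instances. Our contributions are as follows.

- We introduce the *shuffle information* of a training set. If class frequencies concentrate, it characterizes learnability up to logarithmic terms, however the hidden labels and annotations depend on each other (Theorems 1 and 2).
- For i.i.d. bags, after a polynomial burn-in, we obtain the minimax rate $d/(N\Delta)$ up to a logarithmic factor. The learner needs no class prior and no knowledge of how bags are composed (Theorem 3).
- We compute $\Delta$ for unlabeled, similar-dissimilar and labeled bags. In the instance-level model of [1], under mild conditions on its parameters, unlabeled bags achieve the rate of fully labeled *instances* up to a logarithm (Proposition 1 and Corollary 2).

Section 2 gives the background, and Section 3 proves the general results. Section 4 applies them to MIL, and Section 5 concludes.

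## 2 Preliminaries

This section fixes notation and recalls the setting of [1]. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We make the usual measurability assumptions.

### 2.1 Binary Classification

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension $d\ge1$. A *task* consists of a target $h^*\in\mathcal H$ and distributions $P_+,P_-$ with $P_b(h^*=b)=1$ for $b=\pm$.

Fix class frequencies $p_+=p\in(0,1)$ and $p_-=1-p$. Put $p_0=\min(p_+,p_-)$ and $P=p_+P_++p_-P_-$. For a classifier $g$, define
$$R(g)=P(g\ne h^*),\qquad \operatorname{err}(g)=\min\{R(g),R(-g)\}.$$
Unlabeled data cannot in general tell which class is called positive, so we study $\operatorname{err}$. Section 4 fixes the sign for MIL.

For $N\ge2$ and $\delta\in(0,1/2)$, write $\Lambda=d\log N+\log(1/\delta)$. We use three standard facts [17], [18].

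- **(F1)** $\mathcal H$ induces at most $(N+1)^d$ patterns on $N$ points.
- **(F2)** For an i.i.d. sample of size at most $N$, with probability at least $1-\delta$ the following holds for all $g,g'\in\mathcal H\cup-\mathcal H$. The observed and expected numbers of points with $g\neq g'$ are each at most twice the other plus $C\Lambda$.
- **(F3)** $\mathcal H\cup-\mathcal H$ has a $1/N$-net of size at most $N^{Cd}$ for the distance $P(g\ne g')$.

### 2.2 MIL from Similar, Dissimilar, and Unlabeled Bags

A bag with hidden labels $y_1,\dots,y_m$ has label $Y=\max_i y_i$. The similarity label of two bags is $YY'$.

The instance-level method of [1] uses the following model from [8]. With probability $\theta$, the instances of a bag are i.i.d. from $\pi P_++(1-\pi)P_-$. Otherwise they are i.i.d. from $P_-$. The number of positive instances therefore has law
$$(1-\theta)\,\delta_0+\theta\,\mathrm{Bin}(m,\pi).\tag{1}$$

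## 3 Learning from the Dependence of Hidden Labels

We first define a generation process that contains (1). We then give a learner, a converse, and explicit rates for independent bags.

### 3.1 Generation Process of Training Bags

Number all training instances from $1$ to $N$. The hidden labels $y\in\{\pm1\}^N$ and an annotation $S$, taking finitely many values, have an arbitrary joint law $Q$. Given $(y,S)$, the instances are independent with $x_i\sim P_{y_i}$. The learner sees $(x,S)$.

Unlabeled data correspond to a constant $S$. Bags may have different sizes, may depend on each other through their labels, and may be paired in a label-dependent way.

Let $N_b$ count the labels equal to $b$. Call $y$ *regular* if $|N_b-Np_b|\le Np_b/10$ for both $b$. Let $\zeta$ be the probability that $y$ is not regular.

A *mask of level* $\varepsilon\in(0,p_0]$ is a random set $M\subseteq[N]$ that, given $(y,S)$, contains each $i$ independently with probability $\varepsilon/p_{y_i}$. Denote its law by $w(M\mid y)$, and put $M_b=\{i\in M:y_i=b\}$. Let $Q_M(y,S)$ be the average of $Q(y',S)$ over the $\binom{|M|}{|M_+|}$ vectors $y'$ obtained by rearranging $y$ inside $M$.

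**Definition 1.** The *shuffle information* is
$$\iota(M)=\log\frac{Q(y,S)}{Q_M(y,S)},$$
with $e^{\iota(M)}=0$ when $Q(y,S)=0$. We write $\iota_\varepsilon$ for this random variable when $(y,S)\sim Q$ and $M$ has level $\varepsilon$.

The law of $\iota_\varepsilon$ involves neither $\mathcal H$ nor $P_\pm$, and $\iota(M)\le|M|$. Rearranging $y$ inside $M$ does not change $w(M\mid y)$. Hence
$$F=Q(y,S)\,w(M\mid y)\quad\text{and}\quad\bar F=Q_M(y,S)\,w(M\mid y)\tag{2}$$
are both probability laws of $(y,S,M)$, and $\iota=\log(F/\bar F)$.

### 3.2 Learning an Instance-Level Classifier by Compression

Choose a nonnegative function $W(y,S)$ with total sum at most one, and let
$$\hat h\in\arg\max_{h\in\mathcal H}\ W\big((h(x_i))_{i\le N},S\big)\binom{N}{\#\{i:h(x_i)=+1\}}.\tag{3}$$
This minimum description length rule [19] picks the predictions that $W$ compresses best, relative to a code that uses only their frequencies. It is a form of the clustering objective in [14]. If $Q$ is known, one can take $W=Q$. Section 3.4 gives a choice for unknown $Q$.

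**Theorem 1.** *Suppose that $W\ge e^{-r}Q$, $\varepsilon\le p_0/C$ and $T\ge r+C\Lambda$. Then, for every task,*
$$\Pr[\operatorname{err}(\hat h)>C\varepsilon]\le4\Pr[\iota_\varepsilon<T]+\zeta+\delta.$$

The main difficulty is that $\iota_\varepsilon\ge T$ may hold only with constant probability, while exponentially many classifiers must be excluded. The next lemma overcomes this. It is a reverse hypercontractive inequality [20] for thinning. The idea of using such inequalities to strengthen a test comes from [21].

**Lemma 1.** *Let $D\subseteq[N]$ include its elements independently, with arbitrary probabilities. Let $A$ keep each element of $D$ independently with probability $1/25$. Suppose that $f\ge0$, that $f(A\cup\{i\})\le16f(A)$ for all $A$ and $i$, and that $\mathbb Ef(A)>0$. Then*
$$\mathbb E\Big[\mathbb E[f(A)\mid D]^{-1/2}\Big]\le\frac1{\mathbb E\sqrt{f(A)}}.$$

*Proof.* By adding a constant that tends to zero, we may assume $f>0$.

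First let $N=1$, $q=\Pr[1\in D]$ and $\kappa=1/25$. Normalize $f(\emptyset)=1$ and $f(\{1\})=1+a$, where $-1<a\le15$. Taylor's theorem gives $(1+z)^{-1/2}\le1-z/2+z^2/2$ for $z\ge-\kappa$. Also,
$$\sqrt{1+a}-1=\frac a2-\frac{a^2}{2(1+\sqrt{1+a})^2}\le\frac a2-\frac{a^2}{50}.$$
The left side of the lemma is therefore at most $1-q\kappa(a/2-a^2/50)$, while $\mathbb E\sqrt f\le1+q\kappa(a/2-a^2/50)$. Their product is at most one.

For general $N$, write $A=(A_1,A')$ and $D=(D_1,D')$. Put $g(a_1,D')=\mathbb E[f(a_1,A')\mid D']$. Then $g(1,D')\le16g(0,D')$, so the case $N=1$ bounds the left side by $\mathbb E_{D'}[1/\mathbb E_{A_1}\sqrt g]$. The harmonic mean $Z\mapsto1/\mathbb E[1/Z]$ is concave. Together with induction, this gives
$$\frac1{\mathbb E_{D'}[1/\mathbb E_{A_1}\sqrt g]}\ge\mathbb E_{A_1}\frac1{\mathbb E_{D'}g^{-1/2}}\ge\mathbb E\sqrt{f(A)}.\qquad\square$$

*Proof of Theorem 1.* Put $t=(d+1)\log(N+1)+\log(12/\delta)$. By the choice of $C$, we have $T\ge r+4t$, and $T$ exceeds a large constant.

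Call $(y,S)$ *good* if $y$ is regular and $\Pr[\iota_\varepsilon\ge T\mid y,S]\ge3/4$. By Markov's inequality, $(y,S)$ fails to be good with probability at most $\zeta+4\Pr[\iota_\varepsilon<T]$. We may assume that a good pair exists. For that pair, $3T/4\le\mathbb E|M|\le2.2\varepsilon N$. Hence $\varepsilon N\ge T/3\ge t$.

*Step 1: a test with two exponentially small errors.* Define
$$\psi(y,S,D)=\mathbb E_A\,e^{\iota(A)},$$
where $A$ is the $1/25$-thinning of $D$. For each $A\subseteq D$, the rearrangements inside $D$ split into classes of rearrangements inside $A$. On each class, $e^{\iota(A)}$ has average at most one. Therefore
$$\psi(\cdot,S,D)\text{ has average at most one over the rearrangements inside }D.\tag{4}$$

Fix a good $(y,S)$. Let $\mathcal G$ consist of the sets $G$ with $\iota(G)\ge T$ and $\min_b|G_b|\ge|G|/4$. Since $y$ is regular and $\varepsilon N$ is large, a mask of level $\varepsilon$ lies in $\mathcal G$ with probability at least $1/2$.

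Let $A$ be obtained from $G\in\mathcal G$ by deleting $i$ positive and $j$ negative positions. Write $[a]_i=a!/(a-i)!$, and recall that $[a]_i\ge(a/e)^i$. Then
$$\binom{|A|}{|A_+|}\Big/\binom{|G|}{|G_+|}=\frac{[\,|G_+|\,]_i\,[\,|G_-|\,]_j}{[\,|G|\,]_{i+j}}\ge(4e)^{-i-j}\ge16^{-|G\setminus A|}.$$
Every rearrangement inside $A$ is also one inside $G$. It follows that $e^{\iota(A)}\ge e^Tf(A)$, where
$$f(A)=\max\{16^{-|G\setminus A|}:A\subseteq G\in\mathcal G\}$$
and an empty maximum is zero. This $f$ satisfies the hypotheses of Lemma 1 and equals one on $\mathcal G$. If $D$ has level $25\varepsilon$, its thinning has level $\varepsilon$. Lemma 1 and Markov's inequality give
$$\Pr[\psi(y,S,D)<e^{T-2t}\mid y,S]\le2e^{-t}.\tag{5}$$

*Step 2: the objective is a likelihood of arrangements.* We may generate the data in the following order. Draw $N_+$, and let $q$ be the probability of the value drawn. Independently draw $N_+$ points from $P_+$ and $N_-$ points from $P_-$. Call these points $\xi_1,\dots,\xi_N$, and their labels $\tau$. Finally draw a permutation $\omega$ and the annotation $S$ with probability
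$$\mathsf P(\omega,S)=\frac{Q(\tau\circ\omega,S)}{q\,N_+!\,N_-!},$$
and set $x_i=\xi_{\omega(i)}$ and $y=\tau\circ\omega$.

Except with probability $(N+1)e^{-t}$, we have $q\ge e^{-t}$. Condition on $\xi$ and on a regular value of $N_+$ with this property.

For a pattern $u$ of $\mathcal H$ on $\xi$ with $a$ positive entries, put
$$L_u(\omega,S)=\frac{W(u\circ\omega,S)}{a!\,(N-a)!}.$$
Each $L_u$ has total sum at most one, and (3) maximizes $L_u$. The selected pattern thus satisfies
$$L_u\ge L_\tau\ge e^{-r-t}\,\mathsf P.\tag{6}$$

*Step 3: excluding mixed patterns.* Call $u$ *mixed* if one of its two cells $\{j:u_j=\pm1\}$ contains at least $60\varepsilon N$ points of each true class. Fix such a pattern and such a cell.

Draw independent counts $k_b\sim\mathrm{Bin}(N_b,25\varepsilon/p_b)$. Each exceeds $60\varepsilon N$ with probability at most $e^{-t}$. Without looking at $(\omega,S)$, choose a set $U$ of $k_+$ positive and $k_-$ negative point indices. Choose it inside the cell whenever both counts are at most $60\varepsilon N$.

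Given $(y,S)$, the permutation $\omega$ is uniform among those with $\tau\circ\omega=y$. So $D=\omega^{-1}(U)$ is a mask of level $25\varepsilon$. Let $E_u$ be the event that both counts are at most $60\varepsilon N$ and $\psi(y,S,D)\ge e^{T-2t}$. By (5),
$$\Pr[(y,S)\text{ is good and }E_u\text{ fails}]\le4e^{-t}.$$

Suppose that $U$ lies inside the cell. Composing $\omega$ with a uniform permutation of $U$ preserves $L_u$ and $D$, and rearranges $y$ uniformly inside $D$. By (4), $\sum_{\omega,S}L_u\psi\le1$. Consequently,
$$\Pr[E_u\text{ and (6) hold}]\le e^{r+t}e^{2t-T}\le e^{-t}.$$
By (F1), the probability that $(y,S)$ is good and a mixed pattern is selected is at most $5(N+1)^de^{-t}+(N+1)e^{-t}\le\delta/2$.

*Step 4: generalization.* If the selected pattern is not mixed, each cell contains fewer than $60\varepsilon N$ points of some class. These two classes differ, because $N_b\ge0.9Np_0>120\varepsilon N$. Hence $\hat h$ or $-\hat h$ mislabels fewer than $60\varepsilon N$ points of each class.

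Apply (F2) within each class, with failure probability $\delta/4$. This gives
$$\operatorname{err}(\hat h)\le\sum_bp_b\,\frac{120\varepsilon N+C\Lambda}{0.9Np_b}\le C\varepsilon.\qquad\square$$

### 3.3 A Converse for Every VC Class

In our lower bounds, the learner may know $Q$, use randomness and output any classifier.

**Theorem 2.** *Let $\varepsilon\le p_0/2$ and $T\ge0$. For every class of VC dimension $d$ and every learner, there is a task on which the output $g$ satisfies*
$$\Pr[\operatorname{err}(g)\le c\varepsilon]\le\Pr[\iota_\varepsilon>T]+\zeta+CNe^{T-cd}.$$

The proof turns a learner into a test of $F$ against $\bar F$, as in the meta-converse of channel coding [22]. Random point masses prevent the learner from reading the labels off the frequencies of individual points.

*Proof.* Put $k=\lfloor d/2\rfloor-1$. We may assume $k\ge100$, since otherwise the bound is trivial for large $C$.

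*The tasks.* Take shattered points $o_+,o_-$ and $(j,\pm)$ for $j\le k$. For $\sigma\in\{\pm1\}^k$ and probability vectors $\lambda^+,\lambda^-$ on $[k]$, define
$$P_b=\Big(1-\frac\varepsilon{p_b}\Big)\delta_{o_b}+\frac\varepsilon{p_b}\sum_{j\le k}\lambda^b_j\,\delta_{(j,b\sigma_j)}.\tag{7}$$
Shattering provides a target in $\mathcal H$, which satisfies $h^*(j,+)=\sigma_j$. Draw $\sigma,\lambda^+,\lambda^-$ independently and uniformly. It suffices to bound the average success probability.

The positions $M=\{i:x_i\notin\{o_+,o_-\}\}$ form a mask of level $\varepsilon$. Thus $(y,S,M)\sim F$, independently of the task.

Represent $\lambda^\pm$ by normalized exponential variables. With probability $1-Ce^{-ck}$, all but $k/100$ indices then have $\min_b\lambda^b_j\ge1/(2000k)$. On this event, $\operatorname{err}(g)\le c\varepsilon$ implies the event
$$V:\quad\sigma\text{ is within Hamming distance }k/50\text{ of }\pm(g(j,+))_{j\le k}.$$
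For a fixed $g$, at most $2(1.11)^k$ vectors $\sigma$ satisfy $V$.

*Change of measure.* Call $M$ *acceptable* if $|M|\le k/10$ or $1/3\le|M_+|/|M|\le2/3$. For regular $y$, the mask is acceptable with probability $1-Ce^{-ck}$. Indeed, Chernoff bounds give the first alternative if $\varepsilon N<k/100$, and the second otherwise. Since $F\le e^T\bar F$ on $\{\iota\le T\}$, it remains to prove
$$\Pr_{\bar F}[V,\ M\text{ acceptable}]\le CNe^{-ck}.\tag{8}$$
Here the instances are generated from $(y,M,\sigma,\lambda^\pm)$ as before.

Condition on $M$, on $S$, on the labels outside $M$, and on $a=|M_+|$. Put $\ell=|M|$. Under $\bar F$, the labels inside $M$ are uniformly arranged.

Consider an auxiliary experiment in which these labels are instead i.i.d. with a positive probability $q\sim\mathrm{Beta}(k,k)$. The vector $(q\lambda^+,(1-q)\lambda^-)$ is uniform on the simplex with $2k$ coordinates. The instances are therefore independent of $\sigma$, and $V$ has probability at most $2(1.11/2)^k$.

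Conditioning the auxiliary experiment on having $a$ positive labels in $M$ recovers the experiment under $\bar F$. We claim that the conditioning event has probability at least $0.8^k/(N+1)$ when $M$ is acceptable.

If $\ell\le k/10$, the Pólya urn representation gives the lower bound $(k/(2k+\ell))^\ell\ge0.8^k$. Otherwise, use that the $\mathrm{Beta}(k,k)$ density is at least $(4q(1-q))^{k-1}$. Jensen's inequality under $\mathrm{Beta}(a+1,\ell-a+1)$ gives the lower bound
$$\frac1{\ell+1}\left(\frac{4(a+1)(\ell-a+1)}{(\ell+2)(\ell+3)}\right)^{k-1}\ge\frac{0.8^k}{N+1}.$$
The conditional probability of $V$ is thus at most $2(N+1)(1.11/1.6)^k$, which proves (8). $\square$

Together, the two theorems show that (3) is nearly optimal at every sample size when $r$ and $\zeta$ are small.

**Corollary 1.** *Let $W\ge e^{-r}Q$ and $\varepsilon\le p_0/C$. Suppose that some learner achieves $\operatorname{err}\le\varepsilon$ with probability $1-\delta$ on all tasks of some class of VC dimension at least $C(r+\Lambda)$. Then (3) achieves $\operatorname{err}\le C\varepsilon$ with probability at least $1-9\delta-5\zeta$ on all tasks of every class of VC dimension $d$.*

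*Proof.* Take the smallest $T$ allowed by Theorem 1. Theorem 2, applied to the larger class, gives $\Pr[\iota_{\varepsilon/c}\le T]\le2\delta+\zeta$. Now apply Theorem 1 at level $\varepsilon/c$. $\square$

### 3.4 Minimax Rates for Independent Bags

Suppose now that the data consist of $n$ i.i.d. *units*, such as bags or pairs of bags. A unit has $m$ hidden labels and an annotation $s$, with joint law $\mu$. Thus $N=nm$. We take $p$ to be the expected fraction of positive labels.

The *context* of position $i$ is $v=(i,y_{-i},s)$. Let $y^{i\to b}$ denote $y$ with its $i$th label set to $b$. The context of a uniformly chosen position, given that its label is $b$, has law $\nu_b(v)=\mu(y^{i\to b},s)/(mp_b)$. Define
$$\Delta=\frac12\sum_v\Big(\sqrt{\nu_+(v)}-\sqrt{\nu_-(v)}\Big)^2=1-\sum_v\sqrt{\nu_+(v)\nu_-(v)}.\tag{9}$$
If $s$ reveals all labels, then $\Delta=1$. At the other extreme, $\Delta=0$ means that $\mu(y,s)/\prod_ip_{y_i}$ does not depend on $y$. This holds exactly when the labels are i.i.d. and independent of $s$.

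Two more parameters govern the burn-in.

- Let $B$ be such that a unit almost surely has at most $Bmp_b$ labels equal to $b$, for both $b$. One can always take $B=1/p_0$. Necessarily $B\ge1$ and $Bmp_0\ge1$.
- Let $\mu$ be invariant under a known, possibly trivial, group of permutations of the positions. Let $J$ bound the number of orbits of pairs $(y,s)$ and the number of orbits of contexts. For unordered unlabeled bags, $J=m+1$. Merging the contexts in each orbit does not change $\Delta$.

#### 3.4.1 Learning without Knowledge of the Label Law

The *compression learner* is (3) with
$$W(y,S)=(n+1)^{-J}\max_{\mu'}\mu'^{\otimes n}(y,S),$$
where $\mu'$ ranges over the invariant laws. There are at most $(n+1)^J$ vectors of orbit counts, and each contributes at most $(n+1)^{-J}$ to $\sum W$. So $W$ is admissible with $r=J\log(n+1)$.

For unordered unlabeled bags this learner has a simple meaning. Up to an additive $O(\log N)$, it maximizes $n$ times the Kullback–Leibler divergence of the predicted counts per bag from the best-fitting binomial law.

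The *refined learner* removes $J$ from the rate by one co-training step [9].

1. Run the compression learner on the first half of the units, obtaining $g$.
2. On that half, compute the empirical laws $\hat\nu_\pm$ of context orbits, using the labels predicted by $g$. Put $\varphi=(\hat\nu_+-\hat\nu_-)/(\hat\nu_++\hat\nu_-)$, with $0/0=0$.
3. On the second half, let $\tilde v_i$ be the context predicted by $g$. Output a maximizer of $\sum_i\varphi(\tilde v_i)h(x_i)$ over $h\in\mathcal H\cup-\mathcal H$.

Neither learner uses $\mu$, $p$, $\Delta$ or $B$.

**Theorem 3.** *Let the units be i.i.d., let $\mathcal H$ be any class of VC dimension $d\ge4$, and put $\Lambda'=\Lambda+J\log N$.*

*(a) For every learner, some task has $\operatorname{err}\ge c\min\{p_0,\ d/(N\Delta)\}$ with probability at least $1/7$.*

*(b) If $\Delta>0$ and $n\ge CB\Lambda'/\Delta$, then on every task the compression learner has $\operatorname{err}\le C\Lambda'/(N\Delta)$ with probability at least $1-\delta$.*

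*(c) If $\Delta>0$ and $n\ge CB\Lambda'/\Delta^2$, then on every task, with probability at least $1-\delta$, the refined learner has*
$$\operatorname{err}\le C\,\frac{d\log N+\log(1/\delta)}{N\Delta}.$$

Thus, up to a logarithm, each observed instance is worth $\Delta$ labeled instances.

Some burn-in is necessary. Suppose the labels of each bag are uniform subject to an even number of positives, with $m\ge3$. Then $\Delta=1$, but $\Pr[\iota_\varepsilon>T]\le2^ne^{-T}$. By Theorem 2, for large $N$ the error stays bounded away from zero as long as $n+\log N\ll d$.

#### 3.4.2 Analysis of the Error Bounds

*Proof of (a).* Use (7) with uniform $\lambda^\pm$ and $\varepsilon=\min\{p_0/2,\ k/(16N\Delta)\}$. Each point $(j,\pm)$ has $P$-mass $\eta=\varepsilon/k$.

Consider two sign vectors that differ only at $j$. In one unit, the positions occupied by $(j,\pm)$ form a mask $M$ of level $\eta$. Given their labels, the instances outside $M$ have the same law in both tasks. The two laws of an observed unit are therefore images, under one common channel, of $F$ and of $F$ with all labels in $M$ flipped. Here $F$ is (2) for one unit at level $\eta$.

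Fix $M$, $s$ and the labels outside $M$. Regard $G=\sqrt F$ as a function of $z=y_M$, and let $z^{(i)}$ be $z$ with entry $i$ flipped. Fourier expansion on the cube gives
$$\sum_z(G(z)-G(-z))^2\le\sum_{i\in M}\sum_z\big(G(z)-G(z^{(i)})\big)^2.$$
If $i\in M$ has label $b$ and context $v$, then $F=m\eta\,\nu_b(v)\,w(M\setminus\{i\}\mid y_{-i})$. Summing over everything that was fixed, the right side becomes $4m\eta\Delta$.

The total variation distance between the two full samples is consequently at most $\sqrt{4N\eta\Delta}\le1/2$. By Assouad's lemma [23], every estimator of $\sigma$ makes at least $k/4$ errors in expectation for some $\sigma$. It then makes at least $k/8$ errors with probability at least $1/7$.

Apply this to $\hat\sigma_j=g(j,+)g(o_+)$. The version of $\pm g$ that is correct at $o_+$ pays $\eta$ for each error of $\hat\sigma$. The other version pays at least $p_+-\varepsilon\ge\varepsilon$. So $\operatorname{err}(g)\ge\varepsilon/8$ with probability at least $1/7$. $\square$

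**Lemma 2.** *For i.i.d. units with $4Bm\varepsilon\le1$,*
$$\Pr[\iota_\varepsilon<T]\le(N+1)^3\exp(T/2-N\varepsilon\Delta/4).$$

*Proof.* Markov's inequality gives $\Pr[\iota_\varepsilon<T]\le e^{T/2}\sum\sqrt{F\bar F}$.

Let $F_q$ be obtained from $F$ by redrawing the masked labels independently, each positive with probability $q$. For $q=a/\ell$ we have $\binom\ell a^{-1}\le(\ell+1)q^a(1-q)^{\ell-a}$. Hence $\bar F\le(N+1)\max_qF_q$, where $q$ ranges over at most $(N+1)^2$ fractions. Both $F$ and $F_q$ are products over units. It therefore suffices to show, for one unit, that
$$\sum\big(\sqrt F-\sqrt{F_q}\big)^2\ge m\varepsilon\Delta/2.$$

Keep only the outcomes with exactly one masked position. If that position has label $b$ and context $v$, then $F=m\varepsilon\,\nu_b(v)\,w_v$, where $w_v$ is the probability that no other position is masked. On the supports of $\nu_\pm$, we have $w_v\ge1-2Bm\varepsilon\ge1/2$.

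For each $v$, the two values of $\sqrt{F_q}$ form a multiple of $(\sqrt q,\sqrt{1-q})$. Taking the distance to this line bounds the sum below by
$$\frac{m\varepsilon}2\sum_v\Big(\sqrt{(1-q)\nu_+(v)}-\sqrt{q\,\nu_-(v)}\Big)^2=\frac{m\varepsilon}2\Big(1-2\sqrt{q(1-q)}\,(1-\Delta)\Big)\ge\frac{m\varepsilon\Delta}2.\qquad\square$$

*Proof of (b).* Take the smallest $T$ allowed by Theorem 1, so that $T\le C\Lambda'$. Let $\varepsilon=C_1\Lambda'/(N\Delta)$ with $C_1$ a large constant. The assumption on $n$ makes $Bm\varepsilon$ a sufficiently small constant, which also gives $\varepsilon\le p_0/C$.

Lemma 2 yields $\Pr[\iota_\varepsilon<T]\le\delta$. Chernoff's bound yields $\zeta\le4e^{-n/(300B)}\le\delta$. Apply Theorem 1 and rescale $\delta$. $\square$

*Proof of (c).* We intersect a constant number of events, each of probability at least $1-\delta$, and rescale $\delta$ at the end. In particular, both halves are regular. Replacing $g$ by $-g$ only negates the final objective. By (b), we may therefore assume
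$$R(g)\le\frac{C\Lambda'}{N\Delta},\qquad\text{and hence}\qquad BmR(g)\le\frac{\Delta}{20}.\tag{10}$$

*Step 1: the weights are accurate.* In a unit, count the true contexts of the positions with label $b$, and divide by $mp_b$. The resulting vector has mean $\nu_b$ and total mass at most $B$. Apply Bernstein's inequality to each of the at most $2^J$ sets of context orbits. The first-half average is then within $\Delta/100$ of $\nu_b$ in $\ell_1$.

By (F2), $g$ makes $e_0\le C\Lambda'/\Delta$ mistakes on the first half, and these affect at most $e_0$ units. Using predicted labels changes the counts for class $b$ by at most $2e_0Bmp_b+e_0\le3e_0Bmp_b$ in $\ell_1$. It thus changes the average by at most $CBe_0/n\le\Delta/100$. After normalization, $\|\hat\nu_b-\nu_b\|_1\le\Delta/20$.

The sum $\sum_v(\nu_+-\nu_-)^2/(\nu_++\nu_-)$ lies in $[2\Delta,4\Delta]$, and it is 3-Lipschitz in each argument for the $\ell_1$ norm. Its empirical version $\hat D$ therefore lies in $[1.7\Delta,4.3\Delta]$. By definition, $b\sum\varphi\hat\nu_b=\hat D/2$ and $\sum\varphi^2\hat\nu_b\le\hat D$. Since $|\varphi|\le1$, we obtain
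$$b\,\mathbb E_{\nu_b}\varphi\ge0.8\Delta,\qquad\mathbb E_{\nu_b}\varphi^2\le5\Delta.\tag{11}$$

*Step 2: a fixed classifier.* Condition on the first half. Fix $h$ with $R(h)=\varepsilon$. For a new unit, put
$$I_i=\mathbf 1[h(x_i)\ne y_i],\qquad L=\sum_iI_i,\qquad V=\sum_iI_i\,y_i\,\varphi(\tilde v_i).$$
The objective of $h^*$ minus that of $h$ equals $2\sum V$, summed over the second half.

Given $(y,s)$, the indicator $I_i$ is independent of $\tilde v_i$, and its mean depends only on $y_i$. By (10), $\tilde v_i$ differs from the true context $v_i$ with conditional probability at most $\Delta/20$. So (11) gives $\mathbb EV\ge0.7m\varepsilon\Delta$.

Next, $|V|\le L$, and Cauchy–Schwarz gives
$$V^2\le L\sum_iI_i\Big(\varphi(v_i)^2+\sum_{j\ne i}\mathbf 1[g(x_j)\ne y_j]\Big).$$
Put $\ell=Bm\varepsilon$. Given $(y,s)$ and any two instances, we have $L\le2+L'$, where $L'$ is a sum of independent Bernoulli variables with total mean at most $\ell$. For $0<\lambda\le1/(1+\ell)$, the conditional mean of $Le^{\lambda L}$ is at most
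$$(1+\ell)\,\mathbb Ee^{2(2+L')/(1+\ell)}\le C(1+\ell).$$
Applying this term by term, with (10) and (11), gives $\mathbb E[V^2e^{\lambda|V|}]\le C(1+\ell)m\varepsilon\Delta$.

Now use $e^{-z}\le1-z+z^2e^{|z|}$ with $\lambda=c/(1+\ell)$. This yields $\mathbb Ee^{-\lambda V}\le e^{-\lambda m\varepsilon\Delta/2}$, and hence
$$\Pr\Big[\sum V\le cN\varepsilon\Delta\Big]\le\exp\big(-c\min\{N\varepsilon\Delta,\ n\Delta/B\}\big).\tag{12}$$

*Step 3: all classifiers.* Take the net in (F3), and let $C_1$ be a large constant. By (12) and a union bound, every net element with $\varepsilon\ge C_1\Lambda/(N\Delta)$ has $\sum V>cC_1\Lambda$.

By (F2), applied within each class, every $h$ differs from its net element on at most $C\Lambda$ second-half instances. Each such instance changes $\sum V$ by at most one. So every $h$ with $R(h)\ge2C_1\Lambda/(N\Delta)$ has $\sum V>0$, and it loses to $h^*$. $\square$

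## 4 The Value of Annotations in Multiple-Instance Learning

We now evaluate (9) for i.i.d. unordered bags of size $m\ge2$. Let $\mu_j$ be the probability that a bag has $j$ positive instances.

### 4.1 Similar, Dissimilar, and Unlabeled Bags

Without annotation, a context reduces to the number $j$ of other positive instances in the bag. Its two laws are
$$\nu_+(j)=\frac{(j+1)\mu_{j+1}}{mp},\qquad\nu_-(j)=\frac{(m-j)\mu_j}{m(1-p)}.$$
Define
$$\Delta_{\mathrm U}=1-\sum_{j=0}^{m-1}\sqrt{\nu_+(j)\nu_-(j)},\qquad\gamma=\sqrt{\frac{\mu_0\mu_1}{mp(1-p)}}.$$

**Proposition 1.** *Unlabeled bags have $\Delta=\Delta_{\mathrm U}$, and labeled bags have $\Delta=\Delta_{\mathrm U}+\gamma$. Suppose instead that a unit consists of two independent bags whose similarity label is revealed, independently, with probability $\beta$. Then*
$$\Delta=\Delta_{\mathrm U}+\beta\gamma.$$

*Proof.* For $j\ge1$, the bag label is positive whatever the label of the chosen instance. For $j=0$, it equals the label of that instance. Revealing it therefore removes exactly the term $j=0$ from the sum, and that term is $\gamma$.

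In a pair, the context also contains the other bag's labels and the decision to reveal. Both are independent of the bag in question. Given them, a revealed similarity label is equivalent to that bag's own label. $\square$

After the burn-in of Theorem 3, the minimax error with similar, dissimilar and unlabeled bags is therefore, up to a logarithm,
$$\frac d{N(\Delta_{\mathrm U}+\beta\gamma)}.$$
This answers both questions of [1] in the realizable instance-level setting. Similarity labels give the same rate as bag labels, even for balanced classes, where the bound in [1] diverges. That bound concerns a bag-level surrogate risk and does not assume realizability, so neither result contains the other.

Moreover, annotations improve the rate only through bags with *exactly one* positive instance. If $\mu_1=0$, they leave $\Delta$ unchanged.

### 4.2 Comparison with Fully Labeled Instances

Table 1 lists four models. In (ii) and (iii), $\theta$ is the probability of a positive bag.

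**TABLE 1: The value of an unlabeled instance.**

| | Composition of bags | $\Delta_{\mathrm U}$ |
|---|---|---|
| (i) | Model (1) with $(m-1)\pi\ge1$ | $\ge(1-\theta)^2/6$ |
| (ii) | Exactly one positive instance per positive bag | $\ge\theta/4$ |
| (iii) | At least two positive instances per positive bag | $\ge(1-\theta)/2$ |
| (iv) | I.i.d. instances, as in [5] | $0$ |

For (i), direct calculation gives
$$\nu_-(0)-\nu_+(0)=\frac{(1-\theta)\big(1-(1-\pi)^{m-1}\big)}{1-\theta\pi}\ge(1-e^{-1})(1-\theta),$$
and $\Delta_{\mathrm U}$ is at least half the squared total variation distance. For (ii), $\Delta_{\mathrm U}=1-\sqrt{(1-\theta)/(1-\theta/m)}\ge\theta/4$. For (iii), $\nu_+(0)=0$ and $\nu_-(0)\ge1-\theta$. Case (iv) is the only law of unordered bags with $\Delta_{\mathrm U}=0$.

**Corollary 2.** *Consider any of (i)–(iii) with $0.1\le\theta\le0.9$, $p\le1/3$ and $d\ge4$. Given $n\ge CB(\Lambda+m\log N)$ unlabeled bags, run the refined learner. Choose the sign of its output $g$ that labels fewer training instances positive. On every task, with probability at least $1-\delta$,*
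$$R(g)\le\frac{C\Lambda}{nm},\qquad\Pr_{\text{new bag}}\Big[\max_ig(x_i)\ne\max_iy_i\Big]\le\frac{C\Lambda}n.$$
*Conversely, any learner that sees all $nm$ instance labels has $R\ge cd/(nm)$ with probability at least $1/7$ on some task.*

*Proof.* Table 1 gives $\Delta_{\mathrm U}\ge c$, so Theorem 3(c) applies with $J=m+1$. By (F2), the correctly signed output makes at most $C\Lambda<N/10$ training mistakes. Regularity gives $N_+\le11N/30$, so this output labels fewer than half of the instances positive. The sign is therefore chosen correctly. A union bound over the $m$ instances of a new bag gives the bag-level claim.

The converse is Theorem 3(a) with $\Delta=1$, since $d/N\le1/(Bm)\le p_0$. $\square$

## 5 Conclusion

For realizable labels and conditionally independent instances, dependence among hidden labels is a form of supervision whose value can be computed. Shuffle information measures it for any label law with concentrated class frequencies. For i.i.d. bags it reduces, after a burn-in, to the context distance $\Delta$. In several standard MIL models, the grouping alone gives the rate of full instance supervision up to a logarithm.

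The results have three main limitations. Our learners optimize over $\mathcal H$ and need not run in polynomial time. The bounds differ by a logarithmic factor, although such a factor is already necessary for some classes under label noise [24]. Finally, we do not treat overlapping classes, or instances that share bag-specific features beyond their labels.
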